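# The Cost of Securing a Stable Linear Plant by Actuator Saturation under Gaussian Commands

Claude

*Autonomous unpublished manuscript*

**Abstract.** A limiter in each actuator can keep a plant safe even when every command is forged. We determine how much attack-free performance this guarantee must cost. We treat stable discrete-time LTI plants with polyhedral constraints on the input-induced response, Gaussian nominal commands, and a quadratic loss. The optimum is taken over all causal controllers and all deterministic limiters that see only their own commands. Up to system-dependent constants, the optimal loss is $r^{-3}e^{-r^2/2}$ for $r\ge1$, where the margin $r$ is computed from a sum of $H_2$ norms. Constant bounds obey the same law with an $\ell_1$ margin, which can be arbitrarily smaller. For symmetric constraints, one convex program gives the entire trade-off curve, up to any prescribed additive error and a square-root-logarithmic factor in the thresholds. The main tool is a sharp, dimension-free theorem: if filtered white Gaussian noise lies in a closed symmetric convex set with stationary probability $\theta$, then a causal change of the noise, of mean square at most $2\log(1/\theta)$ per step, keeps it there forever. We apply the results to a vehicle platoon.

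## I. INTRODUCTION

An attack on a controller, a sensor or a network harms a physical process through its actuators. Hadizadeh Kafash, Giraldo, Murguia, Cardenas and Ruths [1] turned this observation into a defense. They tighten the saturation limits until no input sequence can reach a dangerous state. The defense needs neither a detector nor a trusted sensor. However, the limits also restrict the legitimate operator, and [1] leaves the balance between control performance and security as future work.

The design of such limits was developed further in [2]–[4]. Escudero et al. [5] reduce the restriction by placing a linear filter after the bounded command, and Lin et al. [6] add a controller with secured sensors. These works give sufficient conditions within a chosen architecture. Chance-constrained design [7] permits margins of a few standard deviations, but its guarantee is probabilistic and does not cover forged commands. To our knowledge, the underlying question has remained open: how much performance must be lost by *any* defense that lives in the actuators and trusts nothing else?

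We answer this question for stable LTI plants, Gaussian nominal commands and a quadratic loss, a setting that includes LQG control. As in [1], the constraints are half-spaces on the response to the inputs. Each limiter is deterministic and sees only its own commands, but may have arbitrary memory. There are three contributions.

1. A symmetric convex Gaussian chance constraint can be made to hold at all times, at a cost independent of the order and time scales of the system. We find the exact worst-case cost (Theorem 1).
2. We determine the optimal loss up to a factor independent of the safety thresholds, both for arbitrary limiters and for constant bounds (Theorem 2).
3. For symmetric constraints, a convex program describes the whole trade-off, up to an additive error and a square-root-logarithmic scaling of the thresholds (Theorem 3). We also give a closed-form limiter that attains the optimal decay exponent (Theorem 4).

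The gain over earlier architectures can be as large as possible. In Section IV, every secure constant bound, with or without a subsequent linear filter, loses almost all the value of control, while our design loses almost none.

Theorem 1 combines the Gaussian correlation inequality [8] with Talagrand's transport inequality [9], whose causal nature is discussed in [10]. The resulting distance bound for a single Gaussian vector is known; see, e.g., [11]. Gaussian conditioning and the Rosenblatt transform are also used in discrepancy theory [12]. Our explicit controllers adapt the error governor [13] and output admissible sets [14]. Here the scaling acts on the innovations and is an even function of them, which allows a comparison argument like Hajek's [15].

## II. BACKGROUND

Consider the plant
$$x_{k+1}=Fx_k+Gu_k,\qquad x_1=0, \tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $F$ Schur stable. Any trusted inner loop is included in $F$. Safety means
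$$y_{j,k}:=c_j^\top x_k+\ell_j^\top u_k\le b_j,\qquad j=1,\dots,\kappa,\quad k\ge1, \tag{2}$$
where $b_j>0$ and no $y_j$ vanishes for all inputs. The list includes an upper and a lower physical limit for every actuator. It is *symmetric* if it contains $(-c_j,-\ell_j,b_j)$ for every $j$.

Signals vanish for $k\le0$ unless stated otherwise. A filter $g$ acts by $(gv)_k=\sum_{t\ge0}g_tv_{k-t}$. It is *stable* if it is real rational with all poles in the open unit disc. We write $\|g\|_1$, $\|g\|_2$ and $\|g\|_\infty$ for its $\ell_1$, $H_2$ and $H_\infty$ norms, and use
$$\sum_{k\le T}\|(gv)_k\|^2\le\|g\|_\infty^2\sum_{k\le T}\|v_k\|^2 .$$
Thus $y_j=\sum_ih_{ji}u_i$ for stable scalar filters $h_{ji}$. We write $x^{(i)}$ for the response of (1) to $u_i$ alone. Actuator $i$ can compute it without sensors.

A *limiter* is a deterministic causal measurable map from the messages received by actuator $i$ to the input $u_i$. The attacker can choose all messages but cannot alter the limiters. A family of $m$ limiters is *secure* if (2) holds for all messages. The constant bounds $|u_{i,k}|\le s_i$ of [1] are a special case.

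Without an attack, the operator observes independent vectors $w_k\sim N(0,I_p)$ and would like to apply $Qw$. Here $Q$ is a stable filter with nonzero rows $Q_i$. A sequence is *adapted* if its $k$th term is a measurable function of $w_1,\dots,w_k$. A *controller* is any adapted choice of messages. Its loss is
$$L=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E\big\|\big(W(u-Qw)\big)_k\big\|^2, \tag{3}$$
where $W$ is a stable $m\times m$ filter with a stable inverse. Put $M=WQ$. Switching the actuators off costs $\|M\|_2^2$, so we define the *price of security* as
$$\Pi(b)=\inf L/\|M\|_2^2\in[0,1].$$
The infimum is over all controllers and all secure limiters. We write $\Pi_0(b)$ for the infimum over all controllers and all secure constant bounds. Finally, let
$$\Lambda=\|M\|_\infty^2/\|M\|_2^2\ \ge 1/m.$$

**Remark 1.** Loss (3) covers the excess cost of a regular LQG problem for (1). Take $w$ to be the normalized Kalman innovations and $Qw$ the unconstrained optimal input. Completion of squares gives (3) with
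$$W=(R+G^\top PG)^{1/2}\big(I+K(zI-F)^{-1}G\big),$$
where $R$ is the input weight, $P$ the Riccati solution and $-K$ the optimal gain. Constraint (2) then applies to the part of the state caused by the inputs. The part caused by Gaussian process noise admits no hard bound.

We use three known facts.

**Lemma 1.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $\mathcal K,\mathcal K'$ be closed convex sets that are symmetric about the origin.

(a) (Royen [8].) $\gamma(\mathcal K\cap\mathcal K')\ge\gamma(\mathcal K)\gamma(\mathcal K')$.

(b) (Anderson [16].) If $\Sigma'\preceq\Sigma$, then $\Pr(N(0,\Sigma')\in\mathcal K)\ge\Pr(N(0,\Sigma)\in\mathcal K)$.

(c) (Talagrand [9]; see [10].) Let a probability measure $\mu$ have finite relative entropy $D(\mu\|\gamma)$. The Knothe–Rosenblatt map $\phi$, whose $s$th coordinate depends only on the first $s$ arguments, carries $\gamma$ to $\mu$ and satisfies $\int\|\phi(x)-x\|^2d\gamma\le2D(\mu\|\gamma)$.

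## III. RESULTS

We begin with three lemmas. The first divides each threshold among the actuators, using the classical construction of a maximal controlled invariant set [17].

**Lemma 2.** Let $\beta_{ij}\ge0$ satisfy $\sum_i\beta_{ij}\le b_j$ for all $j$. There are secure limiters that pass unchanged every input satisfying
$$|(h_{ji}u_i)_k|\le\beta_{ij}\quad\text{for all }i,j,k. \tag{4}$$
Limiter $i$ saturates its command to an interval that depends only on $x_k^{(i)}$.

***Proof:*** Consider the sequences $u_i$ that respect the budgets (4) forever when the local state starts at $x$. They form a convex set, which is compact in the product topology because of the physical limits. Their first entries therefore form a compact interval $I_i(x)$, possibly empty. We have $0\in I_i(0)$, and every input in $I_i(x)$ leads to a state with a nonempty interval. Saturation to $I_i(x^{(i)}_k)$ thus enforces (4), and hence (2). It does not alter a sequence that satisfies (4). ∎

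The second lemma turns time-varying policies into stationary ones. Extend $w$ to an i.i.d. sequence indexed by $\mathbb Z$. Let $\mathsf S$ be the unitary time shift on square-integrable functions of $w$, so that $\mathsf Sw_k=w_{k+1}$. Define
$$g[f]=\sum_{t\ge0}g_t\mathsf S^{-t}f,\qquad \mathsf A_Tv=\frac1T\sum_{k=1}^T\mathsf S^{-k}v_k .$$

**Lemma 3.** For each $T$, let $v^{(T)}$ be adapted, with $\sum_{k\le T}\mathbb E\|v_k^{(T)}\|^2\le CT$. There is a square-integrable function $f$ of $(w_k)_{k\le0}$ such that, along a subsequence, $\mathsf A_T(gv^{(T)})\to g[f]$ weakly in $L^2$ for every stable $g$.

***Proof:*** The variables $\mathsf A_Tv^{(T)}$ are functions of $(w_k)_{k\le0}$ and are bounded in $L^2$. Let $f$ be a weak subsequential limit. We have
$$g[\mathsf A_Tv^{(T)}]-\mathsf A_T(gv^{(T)})=\sum_{t\ge0}g_t\mathsf S^{-t}\,\frac1T\sum_{\max(T-t,0)<l\le T}\mathsf S^{-l}v_l^{(T)} .$$
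By Cauchy–Schwarz, its norm is at most $\sum_t\|g_t\|\sqrt{C\min(t,T)/T}$, which tends to zero. The map $f\mapsto g[f]$ is bounded and linear, hence weakly continuous. ∎

**Lemma 4.** Let $\tilde w_k=\lambda_kw_k$, where $\lambda_k\in[0,1]$ is adapted and is an even function of $w_k$. Then the errors $w_k-\tilde w_k$ are centered and mutually uncorrelated. For all fixed matrices $A_t$ and every convex $\varphi\ge0$,
$$\mathbb E\,\varphi\Big(\sum_{t=1}^{k-1}A_t\tilde w_t+A_kw_k\Big)\le\mathbb E\,\varphi\Big(\sum_{t=1}^{k}A_tw_t\Big).$$

***Proof:*** Given the past, the error is an odd function of $w_k$, so its conditional mean is zero.

The function $\lambda\mapsto\varphi(z+\lambda a)+\varphi(z-\lambda a)$ is nondecreasing on $[0,1]$. Pairing $w_t$ with $-w_t$ therefore shows that, given the past, replacing $\tilde w_t$ by $w_t$ cannot decrease the expectation of a convex function. Make this replacement for $t=k-1,\dots,1$. At each stage, first integrate out the later Gaussian terms, which preserves convexity. ∎

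### A. Analysis

Throughout, $\xi$ denotes a standard normal variable.

**Theorem 1.** Let $g$ be a stable filter and $\mathcal K$ a closed symmetric convex set, with
$$\theta:=\Pr\Big(N\big(0,\textstyle\sum_tg_tg_t^\top\big)\in\mathcal K\Big)>0 .$$
There is an adapted sequence $\tilde w$ such that, for every $k\ge1$,
$$(g\tilde w)_k\in\mathcal K\ \text{ almost surely},\qquad \mathbb E\|\tilde w_k-w_k\|^2\le2\log(1/\theta). \tag{5}$$
For each $\theta\in(0,1)$, no smaller bound is valid for all dimensions, filters and sets, even for the time average of the error.

For example, a mean-square change of $0.0055$ per step keeps the output of any stable scalar filter within three standard deviations forever.

***Proof:*** *Finite horizon.* Let $\mathcal K_T$ be the set of $v\in\mathbb R^{pT}$ with $(gv)_k\in\mathcal K$ for $1\le k\le T$. By Lemma 1(b), each of these $T$ conditions has Gaussian probability at least $\theta$. By Lemma 1(a), $\gamma(\mathcal K_T)\ge\theta^T$.

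Let $\mu$ be $\gamma$ conditioned on $\mathcal K_T$. It is symmetric, and $D(\mu\|\gamma)\le T\log(1/\theta)$. Apply Lemma 1(c) with the coordinates in time order. This gives an adapted, centered $v^{(T)}\in\mathcal K_T$ with
$$\sum_{k\le T}\mathbb E\|v_k^{(T)}-w_k\|^2\le2T\log(1/\theta).$$

*Stationary limit.* Take $f$ from Lemma 3. Since $\mathsf A_Tw=w_0$, convexity and weak lower semicontinuity give
$$\mathbb Ef=0,\qquad\mathbb E\|f-w_0\|^2\le2\log(1/\theta).$$
Each $\mathsf A_T(gv^{(T)})$ takes values in $\mathcal K$. The $\mathcal K$-valued variables form a closed convex subset of $L^2$, which is weakly closed. Hence $g[f]\in\mathcal K$ almost surely.

*Starting from rest.* For $k\in\mathbb Z$, put
$$\tilde w_k=\mathbb E[\mathsf S^kf\mid w_1,w_2,\dots].$$
By independence, this sequence is adapted and vanishes for $k\le0$. Moreover, $(g\tilde w)_k$ is a conditional expectation of $\mathsf S^kg[f]$, so it lies in $\mathcal K$. Jensen's inequality gives the error bound in (5).

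*Sharpness.* Let $p=N$, let $\mathcal K=[-a,a]$ with $\Pr(|\xi|\le a)=\theta$, and let
$$(gv)_k=N^{-1/2}\sum_{l=1}^N[v_{k-N+l}]_l ,$$
where $[\cdot]_l$ is the $l$th coordinate. Suppose an adapted $\tilde w$ keeps this output in $\mathcal K$. Fix $k\ge N$ and set
$$\xi_l=[w_{k-N+l}]_l,\quad \eta_l=[\tilde w_{k-N+l}]_l-\xi_l,\quad Y_l=N^{-1/2}\sum_{s\le l}(\xi_s+\eta_s).$$
Then $Y_N\in\mathcal K$, and $\xi_l$ is independent of $Y_{l-1}$.

We use Fleming's logarithmic transformation [18]. Take a smooth $\varphi\ge0$ that vanishes on $\mathcal K$ and is constant outside a compact set. On $[0,1]\times\mathbb R$, the function
$$V(t,y)=-\log\mathbb E\,e^{-\varphi(y+\sqrt{1-t}\,\xi)}$$
has bounded derivatives and solves $V_t+\frac12V_{yy}=\frac12V_y^2$. Put $Y'=Y_{l-1}+N^{-1/2}\xi_l$. Taylor's formula and minimization over $\eta_l$ give, for large $N$,
$$\tfrac12\eta_l^2+V(\tfrac lN,Y_l)\ge V(\tfrac lN,Y')-\tfrac1{2N}V_y(\tfrac lN,Y')^2-O(N^{-2}).$$
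By the differential equation, the right side has expectation $\mathbb EV(\frac{l-1}N,Y_{l-1})+O(N^{-3/2})$. The constants depend only on $\varphi$. Summing over $l$ and using $V(1,Y_N)=0$ yields
$$\sum_l\mathbb E\eta_l^2\ge2V(0,0)-O(N^{-1/2}).$$
Different $k$ involve disjoint scalar entries of $\tilde w-w$. The same lower bound therefore holds for the long-run average of $\mathbb E\|\tilde w_k-w_k\|^2$. Choose $\varphi$ so that $V(0,0)$ is close to $\log(1/\theta)$, and then take $N$ large. ∎

Theorem 1 converts a linear design into a secure one.

**Corollary 1.** Let $X$ be a stable $m\times p$ filter and let $\rho\ge1$ satisfy
$$\rho\sum_i\|h_{ji}X_i\|_2\le b_j\quad\text{for all }j. \tag{6}$$
Then there are a controller and secure limiters with
$$\sqrt L\le\|WX-M\|_2+\|WX\|_\infty\sqrt{2m\kappa}\;e^{-\rho^2/4}.$$

***Proof:*** Stack the filters $h_{ji}X_i$ into $g$, and let $\mathcal K$ be the box with half-widths $\beta_{ij}=\rho\|h_{ji}X_i\|_2$. Put $q=\Pr(|\xi|>\rho)$, so that $q\le\min(0.32,\,0.8e^{-\rho^2/2})$. Lemma 1(a) gives
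$$\log(1/\theta)\le-m\kappa\log(1-q)\le1.25\,m\kappa q\le m\kappa e^{-\rho^2/2}.$$
Send $X\tilde w$, with $\tilde w$ from Theorem 1. The limiters of Lemma 2 are secure and almost surely pass this command unchanged. Now apply the triangle inequality to
$$W(u-Qw)=(WX-M)w+WX(\tilde w-w). \tag{7}$$
This gives the stated bound. ∎

Define two margins,
$$r=\min_j\frac{b_j}{\sum_i\|h_{ji}Q_i\|_2},\qquad r_0=\min_j\frac{b_j}{\sum_i\|h_{ji}\|_1\|Q_i\|_2}.$$
Young's inequality gives $r_0\le r$. Also let
$$\psi(a)=\mathbb E(\xi-a)_+^2,\qquad \psi(a)\sim\sqrt{2/\pi}\;a^{-3}e^{-a^2/2}\quad(a\to\infty).$$

**Theorem 2.** In the setting of Section II, there is a constant $C$, depending on $(h_{ji})$, $Q$ and $W$ but not on $b$, such that
$$C^{-1}\psi(r)\le\Pi(b)\le C\psi(r),\qquad C^{-1}\psi(r_0)\le\Pi_0(b)\le C\psi(r_0). \tag{8}$$
Moreover, if $r\ge1$, then
$$\Pi(b)\le2m\kappa\Lambda\,e^{-r^2/2}. \tag{9}$$

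***Proof:*** Inequality (9) is Corollary 1 with $X=Q$ and $\rho=r$. Write $\sigma_{ij}=\|h_{ji}Q_i\|_2$. It is positive exactly when $h_{ji}\ne0$.

*Lower bound on $\Pi$.* Fix secure limiters and an index $j$ attaining the minimum that defines $r$. Let $\beta_{i,k}$ be the supremum of $(h_{ji}u_i)_k$ over all messages to actuator $i$. The attacker chooses the messages separately for each actuator, so
$$\sum_i\beta_{i,k}\le b_j=r\sum_i\sigma_{ij}.$$
For each $k$, some $i$ with $h_{ji}\neq0$ therefore has $\beta_{i,k}\le r\sigma_{ij}$. For this $i$ and any controller,
$$\mathbb E\big(h_{ji}(Q_iw-u_i)\big)_k^2\ge\mathbb E\big((h_{ji}Q_iw)_k-r\sigma_{ij}\big)_+^2 .$$
For each of the finitely many $i$, the right side tends to $\sigma_{ij}^2\psi(r)$. Summing the squared errors over $i$ and averaging over $k$ gives
$$\big\|\operatorname{diag}(h_{j1},\dots,h_{jm})W^{-1}\big\|_\infty^2\,L\ \ge\ \psi(r)\min_{i:\,h_{ji}\ne0}\sigma_{ij}^2 .$$

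*Upper bound on $\Pi$.* Since $\Pi\le1$, we may assume $r\ge1$. Let $g$ range over the filters $h_{ji}Q_i/\sigma_{ij}$ with $\sigma_{ij}>0$, with leading zeros removed so that $g_0\ne0$. They have unit $H_2$ norm and decay exponentially. Hence there is $\alpha\in(0,1)$ with $\sum_{s\ge t}\|g_s\|^2\le\alpha^{2t}$ for all $g$ and $t\ge0$.

Define $\tilde w_k=\lambda_kw_k$ recursively. For each $g$, let
$$z_{k,t}=\sum_{s=1}^{k-1}g_{k+t-s}\tilde w_s$$
be the contribution of past inputs to the output at time $k+t$. Take $\lambda_k$ to be the largest $\lambda\in[0,1]$ with
$$|z_{k,t}|+\lambda|g_tw_k|\le r\quad\text{for all }g\text{ and all }t\ge0. \tag{10}$$
Since $z_{k+1,t}=z_{k,t+1}+g_{t+1}\tilde w_k$, the value $\lambda=0$ is always feasible by induction. The case $t=0$ gives $|(g\tilde w)_k|\le r$. Thus $u=Q\tilde w$ passes the limiters of Lemma 2 with $\beta_{ij}=r\sigma_{ij}$.

The factor $\lambda_k$ is even in $w_k$. Lemma 4 and Chernoff's bound give
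$$\Pr(|z_{k,0}|>\sqrt\alpha\,r)\le2e^{-r^2/(2\alpha)},\qquad \Pr(|z_{k,t}|+|g_tw_k|>r)\le4e^{-r^2/(2\alpha^{2t})}.$$
Let $\mathcal B_k$ be the union of these events over all $g$ and $t\ge1$, together with $\{\|w_k\|>2r\}$. With constants independent of $k$ and $r$,
$$\mathbb E\big[\|w_k\|^2\mathbf 1_{\mathcal B_k}\big]\le C_1\big(e^{-r^2}+r^2e^{-r^2/(2\alpha)}\big)\le C_2\psi(r).$$

Outside $\mathcal B_k$, if $\lambda_k<1$, then (10) is an equality for $t=0$ and some $g$. For that $g$ we have $|g_0w_k|\ge(1-\sqrt\alpha)r$, and so
$$\|w_k-\tilde w_k\|\le\frac2{1-\sqrt\alpha}\big(|z_{k,0}|+|g_0w_k|-r\big)_+ .$$
Apply Lemma 4 to the four variables $\pm z_{k,0}\pm g_0w_k$. It shows that the positive part above has second moment at most $4\psi(r)$. Hence $\mathbb E\|w_k-\tilde w_k\|^2\le C_3\psi(r)$, and $L\le C_3\|M\|_\infty^2\psi(r)$.

*Constant bounds.* The bounds $s_i$ are secure exactly when $\sum_is_i\|h_{ji}\|_1\le b_j$ for all $j$. In that case some $i$ has $s_i\le r_0\|Q_i\|_2$, which forces
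$$\|W^{-1}\|_\infty^2L\ge2\|Q_i\|_2^2\psi(r_0).$$
Conversely, the bounds $s_i=r_0\|Q_i\|_2$ are secure. Clipping $Qw$ to them gives $L\le2\|W\|_\infty^2\|Q\|_2^2\psi(r_0)$. ∎

**Remark 2.** If all thresholds grow proportionally, (8) gives $\log\Pi/\log\Pi_0\to(r/r_0)^2$. The quantity $\Pi_0$ already uses the exact reachable set. A better outer approximation of that set therefore cannot close the gap.

### B. Synthesis

When the margins are small, the operator should replace $Q$ by a gentler design. Consider the convex program
$$\Gamma(b)=\min_X\left\{\frac{\|WX-M\|_2^2}{\|M\|_2^2}\ :\ \sum_i\|h_{ji}X_i\|_2\le b_j,\ \ j=1,\dots,\kappa\right\} \tag{11}$$
over causal $m\times p$ filters with finite $H_2$ norm. Since $W$ has a stable inverse, this is a projection onto a closed convex set, and the minimizer exists and is unique. The program involves only linear controllers and no attacker. Nevertheless, it bounds the price of security from both sides.

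**Theorem 3.** In the setting of Section II, let the constraints be symmetric and let $\nu$ be the McMillan degree of $M$. For $\varepsilon\in(0,1)$, put
$$\rho=\sqrt{2\log\frac{2m\kappa(2\nu+1)^2\Lambda}{\varepsilon^2}} .$$
Then, for all symmetric thresholds $b$,
$$\sqrt{\Gamma(b)}\ \le\ \sqrt{\Pi(b)}\ \le\ \sqrt{\Gamma(b/\rho)}+\varepsilon. \tag{12}$$

***Proof:*** *Lower bound.* Fix a controller and secure limiters. Let $2\beta_{ij,k}$ be the supremum minus the infimum of $(h_{ji}u_i)_k$ over all messages. Security and symmetry give $\sum_i\beta_{ij,k}\le b_j$.

The attack-free input $u$ is bounded. Apply Lemma 3 to $(u,w)$, obtaining a limit $(f,w_0)$, and define $X_t=\mathbb E[fw_{-t}^\top]$ for $t\ge0$. Let $\mathsf P$ be the orthogonal projection onto the closed span of the coordinates of all the $w_k$. It commutes with $\mathsf S$ and annihilates constants. Since $f$ depends only on $(w_k)_{k\le0}$, we have $\mathsf Pf=\sum_{t\ge0}X_tw_{-t}$. Consequently $\|\mathsf Pg[f]\|_{L^2}=\|gX\|_2$ for every stable $g$.

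The variable $(h_{ji}u_i)_k$ is within $\beta_{ij,k}$ of a constant, so its projection has norm at most $\beta_{ij,k}$. Weak lower semicontinuity gives, along the subsequence,
$$\|h_{ji}X_i\|_2\le\liminf\frac1T\sum_{k\le T}\beta_{ij,k}.$$
Summing over $i$ shows that $X$ is feasible in (11).

Likewise, $\mathsf A_T(Wu-Mw)$ converges weakly to $W[f]-M[w_0]$. Projecting and using convexity gives $\|WX-M\|_2^2\le L$. Hence $\Gamma(b)\le\Pi(b)$.

*Upper bound.* Let $X$ be the minimizer for $\Gamma(b/\rho)$. It satisfies (6), and $\rho\ge1$. By Corollary 1, it suffices to prove that $X$ is stable and that
$$\|WX\|_\infty\le(2\nu+1)\|M\|_\infty. \tag{13}$$
We may assume $X\ne0$. Let $I$ index its nonzero rows, and let $W_I$ consist of the corresponding columns of $W$. These rows minimize $\|W_IY-M\|_2^2$ subject to
$$\|h_{ji}Y_i\|_2^2\le\|h_{ji}X_i\|_2^2\qquad(i\in I,\ h_{ji}\ne0).$$
The point $Y=0$ is strictly feasible, so Lagrange multipliers $\mu_{ij}\ge0$ exist. The rows therefore minimize
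$$\left\|\Psi Y-\begin{bmatrix}M\\0\end{bmatrix}\right\|_2,$$
where $\Psi Y$ stacks $W_IY$ and all the $\sqrt{\mu_{ij}}\,h_{ji}Y_i$.

The stable filter $\Psi$ has full column rank on the unit circle. It thus has an inner–outer factorization $\Psi=U\Psi_o$, where $U$, $\Psi_o$ and $\Psi_o^{-1}$ are stable and $U^*U=I$ on the circle [19]. Let $U_1$ be the first $m$ rows of $U$, and let $J$ be the causal part of $U_1^*M$. The minimizer is $Y=\Psi_o^{-1}J$. Hence $WX=U_1J$, with $\|U_1\|_\infty\le1$.

Take a minimal realization $M_t=C_MA_M^{t-1}B_M$, $t\ge1$. Then
$$J_t=\Big(\sum_{s\ge0}U_{1,s}^\top C_MA_M^s\Big)A_M^{t-1}B_M,\qquad t\ge1 .$$
So $J$ is stable of degree at most $\nu$, and $X$ is stable.

We finish with the Hankel argument of Boyd and Doyle [20]. The block matrix $(J_{s+t+1})_{s,t\ge0}$ is a submatrix of the two-sided convolution operator of $U_1^*M$. Its norm is at most $\|M\|_\infty$ and its rank is at most $\nu$, so its nuclear norm is at most $\nu\|M\|_\infty$. The nuclear norm bounds the sum of the norms of the diagonal blocks $J_1,J_3,\dots$. Deleting the first block column gives the same bound for $J_2,J_4,\dots$. Finally, $\|J_0\|\le\|M\|_\infty$. This proves (13). ∎

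The controller in Theorem 3 comes from a compactness argument. If the margin is allowed to depend on the order of the design, both the controller and the limiters have a closed form.

Given a nonzero stable $X$, realize the local states and inputs under $u=Xw$ as
$$\zeta_k=A\zeta_{k-1}+Bw_k,\qquad \zeta_0=0,\qquad (x_k^{(i)},u_{i,k})=H_i\zeta_k, \tag{14}$$
with $\zeta_k\in\mathbb R^N$, $A$ Schur stable and $(A,B)$ controllable. To do so, append $w_k$ to the state of a stable realization and restrict to the reachable subspace. Choose coordinates in which $AA^\top+BB^\top=I$.

**Theorem 4.** Suppose (6) holds with $\rho=\sqrt N+s$ and $s\ge0$. Let $\mathcal E_i=\{H_i\zeta:\|\zeta\|\le\rho\}$, and let limiter $i$ saturate its command to the interval
$$\{a\in\mathbb R:(x_k^{(i)},a)\in\mathcal E_i\}. \tag{15}$$
These limiters are well defined and secure. Let the controller run (14), replacing $w_k$ by zero whenever $\max_\pm\|A\zeta_{k-1}\pm Bw_k\|>\rho$. Then
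$$\sqrt L\le\|WX-M\|_2+\|WX\|_2\sqrt{2(1+s^2)}\;e^{-s^2/4}.$$

***Proof:*** Initially the interval contains zero. Suppose $(x^{(i)}_k,u_{i,k})=H_i\zeta$ with $\|\zeta\|\le\rho$. Every $\zeta$ is reachable in (14), so $x_{k+1}^{(i)}$ is the state block of $H_iA\zeta$. Since $\|A\|\le1$, the next interval is nonempty.

On $\mathcal E_i$, the contribution of actuator $i$ to $y_j$ has magnitude at most $\rho\|h_{ji}X_i\|_2$. Security follows from (6). The controller keeps $\|\zeta_k\|\le\rho$, so its commands pass unchanged.

The replacement rule is even in $w_k$. By Lemma 4, for $0\le t<1/2$,
$$\Pr(\|A\zeta_{k-1}\pm Bw_k\|>\rho)\le e^{-t\rho^2}(1-2t)^{-N/2}.$$
With $1-2t=N/\rho^2$, this is at most $e^{-s^2/2}$. A replacement therefore has probability at most $2e^{-s^2/2}$. For a unit vector $a$, the modified noise $\tilde w$ satisfies
$$\mathbb E\big(a^\top(w_k-\tilde w_k)\big)^2\le\int_0^\infty\min\{2e^{-s^2/2},e^{-t/2}\}\,dt\le2(1+s^2)e^{-s^2/2}.$$
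The errors are uncorrelated by Lemma 4, and (7) gives the claim. ∎

**Remark 3.** The matrix $H_iH_i^\top$ is the stationary covariance of $(x^{(i)},u_i)$ under the linear design. When it is nonsingular, (15) reads
$$|u_{i,k}-K_ix^{(i)}_k|\le\omega_i\sqrt{\rho^2-x_k^{(i)\top}\Sigma_i^{-1}x_k^{(i)}}.$$
Here $\Sigma_i$ is the covariance of $x^{(i)}$, $K_i$ is the regression coefficient of $u_i$ on $x^{(i)}$, and $\omega_i^2$ is the residual variance. All three come from a Lyapunov equation. With $X=Q$ and $\rho=r\to\infty$, the loss is $e^{-(1/2+o(1))r^2}$, which is the optimal exponent by Theorem 2.

## IV. ILLUSTRATIVE EXAMPLE

Take one actuator, $Q=W=1$, and a delay line with the constraints
$$|u_k|\le r,\qquad\Big|\sum_{t=0}^{N-1}\eta_tu_{k-t}\Big|\le r\sqrt N\quad\text{for all }\eta\in\mathcal H\subseteq\{\pm1\}^N .$$
The margin is $r$, and we have $\Lambda=1$ and $\nu=0$.

*Comparison with earlier architectures.* Let $N\ge2$ be a power of two, let $\mathcal H$ be the rows of a Hadamard matrix $\mathsf H$, and let $r=2\sqrt{\log N}$. Then $\kappa=2N+2$, and (9) gives
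$$\Pi\le4(N+1)/N^2\longrightarrow0 .$$

Now consider a bounded command followed by a stable linear filter, as in [5]: $u=\Phi a$ with $|a_k|\le1$. Constant bounds are the case of constant $\Phi$. Security requires the convolution of $\Phi$ with each row of $\mathsf H$ to have $\ell_1$ norm at most $r\sqrt N$.

Since $\mathsf H^\top\mathsf H=NI$, every vector $v$ satisfies $\|\mathsf Hv\|_1\ge N\max_l|v_l|$. Apply this to the $N$ length-$N$ windows of the impulse response that contain $\Phi_0$. Summing gives $N^2|\Phi_0|\le Nr\sqrt N$.

For any controller, causality gives $\mathbb Eu_kw_k=\Phi_0\,\mathbb Ea_kw_k\le r/\sqrt N$. Hence
$$L\ge1-2r/\sqrt N\longrightarrow1,$$
whatever the order of $\Phi$.

*Sharpness of Theorem 3.* Let $\mathcal H$ contain all sign vectors, so that $\kappa=2^N+2$, and let $r=\sqrt N/4$. Security forces $\sum_{t<N}|u_{k-t}|\le N/4$. Since $\mathbb E|w_k|=\sqrt{2/\pi}$,
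$$\sqrt{\Pi(b)}\ge\sqrt{2/\pi}-1/4>1/2 .$$
On the other hand, $\Gamma(b/\rho)=0$ for all $\rho\le r$. Thus (12) with $\varepsilon=1/2$ requires $\rho>\sqrt N/4$, and the order $\sqrt{\log\kappa}$ cannot be improved.

For a fixed plant, $\Gamma(b/r)=0$ and $\Pi(b)\ge C^{-1}\psi(r)$. Any valid factor must therefore satisfy $\rho\ge(2-o(1))\sqrt{\log(1/\varepsilon)}$ as $\varepsilon\to0$. This matches Theorem 3, including the leading constant.

## V. CASE STUDY: PLATOONING

We extend the three-vehicle platoon of [1] to $m\ge2$ vehicles, with the same gains. Let $d$ be the spacing errors, $v$ the velocity errors, and $(Dv)_j=v_{j+1}-v_j$. Then
$$\begin{aligned}d_{k+1}&=d_k+0.5\,Dv_k,\\ v_{k+1}&=0.9\,v_k-0.2\,D^\top d_k-0.3\,D^\top Dv_k+0.5\,u_k,\end{aligned}$$
where $u$ is the untrusted cooperative command. The constraints are $|d_{j,k}|\le1$ and $|u_{i,k}|\le1$.

**Corollary 2.** For this platoon, let $W=I$. Suppose that $\|Q_i\|_2=\sigma$ for all $i$ and that $\|Q\|_\infty\le K\sigma$. There is an absolute constant $c>0$ such that
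$$\Pi_0\ge1-\frac{2.4}{m\sigma},\qquad \Pi\le8mK^2\exp\Big(-\frac{c}{(K\sigma\log m)^2}\Big).$$

Constant bounds can thus preserve only commands of size $O(1/m)$. For fixed $K$ and $\sigma=(\log m)^{-2}$, we have $\Pi_0\to1$ and $\Pi\to0$.

***Proof:*** Eliminating $v$ gives
$$\big[(z-1)(z-0.9)I+(0.3z-0.2)DD^\top\big]d=0.25\,Du .$$
The matrix $DD^\top$ is tridiagonal with entries $(-1,2,-1)$, and its eigenvalues lie in $(0,4)$. Jury's test shows that $(z-1)(z-0.9)+\lambda(0.3z-0.2)$ is Schur for $0<\lambda\le4$. The mean velocity has pole $0.9$, so the plant is stable.

For $z=e^{\mathrm i\omega}$ with $0<|\omega|\le\pi$, it follows that
$$q(z):=\frac{(z-1)(z-0.9)}{0.3z-0.2}\notin[-4,0].$$
Write $q=2\cosh\chi-2$, with $\alpha:=\operatorname{Re}\chi>0$ and $|\operatorname{Im}\chi|\le\pi$. As $\omega\to0$, we have $\chi^2\sim\mathrm i\omega$. Together with compactness, this gives absolute constants $c_1,C_1>0$ such that
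$$\alpha\ge c_1\sqrt{|\omega|},\qquad|\chi|\le C_1\alpha,\qquad|\cosh(\chi/2)|\ge c_1 .$$

For $j\le l$, the $(j,l)$ entry of $(DD^\top+qI)^{-1}$ is
$$\frac{\sinh(j\chi)\sinh((m-l)\chi)}{\sinh\chi\,\sinh(m\chi)}.$$
Hence the transfer function from $u_i$ to $d_j$ is
$$h_{ji}(z)=\frac{0.25}{0.3z-0.2}\cdot\frac{\sinh(j\chi)\cosh((m-i+\frac12)\chi)}{\cosh(\chi/2)\sinh(m\chi)},\qquad j<i. \tag{16}$$
The remaining entries follow from $h_{ji}=-h_{m-j,\,m+1-i}$.

Letting $\omega\to0$ shows that $|h_{ji}(1)|$ equals $2.5j/m$ or $2.5(m-j)/m$. For $j=\lfloor m/2\rfloor$, this gives $\|h_{ji}\|_1\ge5/6$ for every $i$. Secure constant bounds therefore satisfy $\sum_is_i\le1.2$. Their loss is at least
$$\sum_i(\sigma^2-2s_i\sigma)\ge m\sigma^2-2.4\sigma,$$
which proves the first inequality.

Next, use in (16) the bounds
$$|\sinh j\chi|\le e^{j\alpha}\min(1,j|\chi|),\qquad|\sinh m\chi|\ge\tfrac13e^{m\alpha}\min(1,m\alpha),$$
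and $|\cosh t\chi|\le e^{t\alpha}$ for $t\ge0$. They give
$$|h_{ji}(e^{\mathrm i\omega})|\le C_2\exp\big(-c_1|i-j-\tfrac12|\sqrt{|\omega|}\big).$$
By Parseval's identity, $\|h_{ji}\|_2\le C_3/|i-j-\frac12|$. Consequently $\sum_i\|h_{ji}Q_i\|_2\le C_4K\sigma\log m$.

The physical limits have margin $1/\sigma$, and $K\ge1$, so $r\ge c_2/(K\sigma\log m)$. Finally, $\kappa\le4m$ and $\Lambda\le K^2/m$, so (9) gives $\Pi\le8mK^2e^{-r^2/2}$ for $r\ge1$. For $r<1$, this bound holds because its right side exceeds one. ∎

## VI. CONCLUSION

For stable linear plants with Gaussian nominal commands and quadratic loss, the cost of enforcing safety inside the actuators is governed by a sum of $H_2$ norms. Allowing each saturation interval to depend on the actuator's own history removes the $\ell_1$ accumulation over time that constant bounds must allow for. The sum over actuators is unavoidable, because an attacker can coordinate devices that do not communicate.

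The results assume an exact plant model and concern the input-induced response. We have not given an efficient implementation of the controller in Theorems 1 and 3, nor shown that the factor in Theorem 3 depends optimally on $m$, $\nu$ and $\Lambda$. The design in Theorem 4 is explicit and attains the optimal exponent.

## REFERENCES

[1] S. Hadizadeh Kafash, J. Giraldo, C. Murguia, A. A. Cardenas, and J. Ruths, "Constraining attacker capabilities through actuator saturation," arXiv:1710.02576, 2017.

[2] S. Hadizadeh Kafash, N. Hashemi, C. Murguia, and J. Ruths, "Constraining attackers and enabling operators via actuation limits," *IEEE CDC*, 2018.

[3] J. Giraldo, S. Hadizadeh Kafash, J. Ruths, and A. A. Cardenas, "DARIA: Designing actuators to resist arbitrary attacks against cyber-physical systems," *IEEE EuroS&P*, 2020.

[4] "Enhancing vehicle platooning safety via control node placement and sizing under state and input bounds," arXiv:2503.08089, 2025.

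[5] C. Escudero, C. Murguia, P. Massioni, and E. Zamaï, "Enforcing safety under actuator attacks through input filtering," arXiv:2111.09396, 2021.

[6] Y. Lin, M. S. Chong, and C. Murguia, "Plug-and-play secondary control for safety of LTI systems under attacks," arXiv:2212.00593, 2022.

[7] G. Schildbach, P. Goulart, and M. Morari, "Linear controller design for chance constrained systems," arXiv:1412.2795, 2014.

[8] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions," *Far East J. Theor. Stat.*, vol. 48, 2014.

[9] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[10] J. Backhoff, M. Beiglböck, Y. Lin, and A. Zalashko, "Causal transport in discrete time and applications," arXiv:1606.04062, 2016.

[11] "Convex-order minorants and Gaussian correlation inequalities," arXiv:2612.29273, 2026.

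[12] N. Wengiel, "Resolving Tusnády's problem," arXiv:2611.06998, 2026.

[13] P. Kapasouris, M. Athans, and G. Stein, "Design of feedback control systems for stable plants with saturating actuators," *IEEE CDC*, 1988.

[14] E. G. Gilbert and K. T. Tan, "Linear systems with state and control constraints: The theory and application of maximal output admissible sets," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[15] B. Hajek, "Mean stochastic comparison of diffusions," *Z. Wahrsch. Verw. Gebiete*, vol. 68, 1985.

[16] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.

[17] D. P. Bertsekas, "Infinite time reachability of state-space regions by using feedback control," *IEEE Trans. Autom. Control*, vol. 17, 1972.

[18] W. H. Fleming, "Exit probabilities and optimal stochastic control," *Appl. Math. Optim.*, vol. 4, 1978.

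[19] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[20] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Syst. Control Lett.*, vol. 9, 1987.
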